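\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Tr}{Tr}

\title{Moment constrained optimal transport with Coulomb cost: convergence rates for smooth densities, uniformly in the number of electrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
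The Strictly Correlated Electrons functional is a symmetric optimal transport problem with $M$ marginals and Coulomb cost. Its Moment Constrained Optimal Transport (MCOT) relaxation keeps only $N$ moments of the marginal law $\mu$, and can be posed on measures with $N+2$ atoms. The quantity of interest is the indirect energy, a correction of order $M^{4/3}$ to an explicit term of order $M^2$. We prove that, for fixed $\mu$, the number of moments needed to resolve it does not depend on $M$. If all positive powers of the density $\mu$ are Schwartz functions on $\R^3$, as for Gaussian mixtures, then the Hartree potential together with finite elements of high enough degree gives an error at most $C_{\mu,\delta}N^{-2/3+\delta}M^{4/3}$, for every $\delta>0$ and all $M\ge2$. The exponent $2/3$ cannot be improved in general for these test functions, and the Hartree potential cannot be omitted. A slower uniform rate holds for a class of densities with cusps or jumps. For the smooth class we also obtain a convergence rate for the moment constrained Lieb functional, for every value of $\hbar$, when $M$ is at most a fixed power of $N$. The proofs rest on moving all the electrons by one random measure-preserving flow.
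\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In Density Functional Theory (DFT), the Strictly Correlated Electrons (SCE) functional is the least Coulomb energy that $M$ electrons can have when their density is prescribed. If this density is $M\mu$, with $\mu$ a probability density on $\R^3$, it reads
\begin{equation}\label{eq:OT}
I_M=\inf_{\pi}\int c\dd\pi,\qquad c(x_1,\dots,x_M)=\sum_{i<j}\frac1{|x_i-x_j|},
\end{equation}
where $\pi$ ranges over the probability measures on $(\R^3)^M$ whose marginals all equal $\mu$. Let $g(x)=1/|x|$. For a measure $f$ we write $U_f=g*f$ and $D(f)=\frac12\int U_f\dd f$, and we call $U:=U_\mu$ the \emph{Hartree potential}. It is known \cite{CP1,LLS1} that, under mild assumptions on $\mu$,
\begin{equation}\label{eq:expansion}
I_M=M^2D(\mu)+e_{\rm UEG}\,M^{4/3}\int\mu^{4/3}+o(M^{4/3}),\qquad e_{\rm UEG}<0 .
\end{equation}
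The first term is explicit. What has to be computed is the \emph{indirect energy} $I_M-M^2D(\mu)$, so an approximation of $I_M$ is informative only if its error is small compared with $M^{4/3}$.

\medskip

The Moment Constrained Optimal Transport (MCOT) relaxation of Alfonsi, Coyaud, Ehrlacher and Lombardi \cite{ACEL} prescribes only the integrals of $N$ test functions against the marginal. It can be solved among measures with $N+2$ atoms, which are described by $O(NM)$ numbers. Alfonsi, Coyaud and Ehrlacher \cite{ACE} built a constrained Langevin algorithm on this fact and ran it with $M=100$ electrons and only $N=27$ or $52$ moments. Whether such a relaxation escapes the curse of dimensionality depends on how fast $N$ must grow with $M$. In particular, can fewer moments than electrons say anything about the indirect energy, which is produced at the scale $M^{-1/3}$ of the distance between electrons?

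\medskip

To our knowledge, the available results do not answer this question. Convergence as $N\to\infty$ for fixed $M$ is proved in \cite{ACEL}, with rates in some two-marginal cases; see also \cite{NX} for moment relaxations of general multimarginal problems. De Pascale, Nenna and Pinheiro \cite{DNP} obtain $W_\infty$ estimates on the relaxed marginals, separation of the electrons uniformly in $N$, and a semiclassical limit, all for fixed $M$. For the quantum (Lieb) functional, Garrigue \cite{Gar} and Ehrlacher and Nenna \cite{EN} prove that moment relaxations converge. The rates in \cite{EN} concern the ground state energy in a given regular external potential. They do not apply to the functional at a given density, for which a potential need not exist. Finally, Lelotte's description of the Kantorovich potential \cite{Lel} leads quickly to an error of order about $M^2N^{-2/3}$, see \eqref{eq:crude} below. This bound is small compared with $M^{4/3}$ only if $N\gg M$.

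\medskip

Our main result is that $N$ need not grow with $M$ at all. Assume that all positive powers of $\mu$ are Schwartz functions. If the test functions consist of $U$ and of suitable finite elements, then for every $\delta>0$
\[
0\le I_M-I_M^N\le C_{\mu,\delta}\,N^{-2/3+\delta}\,M^{4/3}\qquad\text{for all }M\ge2,
\]
where $I_M^N$ is the relaxed value and the degree of the elements depends on $\delta$. This follows from Theorem~\ref{thm:main}, which applies to any family that contains $U$ and determines the low Fourier modes of the marginal accurately, polynomials included. An example shows that the exponent $2/3$ is optimal for finite elements. If $U$ is not in the span of a fixed family, the error is of order $M^2$. This is the case for Gaussian marginals and polynomial moments, as used in \cite{ACE}, and one additional moment removes the defect.

Two further results enter the proof. Theorem~\ref{thm:quantum} gives the same rate for the Lieb functional, relative to its natural size $M^{4/3}+\hbar^2M^{5/3}$, for the same densities and for $M$ at most a fixed power of $N$. Theorem~\ref{thm:jellium} shows that the single moment $U$ gives the indirect energy up to a relative error $O(M^{-1/81})$, for a larger class of densities which includes the uniform ball. It is a quantitative, inhomogeneous form of the equality between the jellium and uniform electron gas energies, which is due to Cotar and Petrache \cite{CP2} and to Lewin, Lieb and Seiringer \cite{LLS2}.

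\medskip

Throughout, $\mu$ is fixed while $M$ varies, as in \eqref{eq:expansion} and in the experiments of \cite{ACE}, and our constants depend on $\mu$. The results concern the size of the relaxed problem, and not the time that an algorithm needs to solve it.

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:flows} contains the estimates on the Coulomb energy along flows, and the proofs of the main results occupy Sections~\ref{sec:quantum} to~\ref{sec:end}.

\section{Approximation properties of MCOT problems}\label{sec:results}

We first fix the relaxed problem and the assumptions, and then state the error estimates.

\subsection{MCOT and particle problems}

Let $\phi_1,\dots,\phi_N$ be continuous $\mu$-integrable functions on $\R^3$. Let $\cA^N$ be the set of probability measures $\nu$ such that $\phi_n\in L^1(\nu)$ and $\int\phi_n\dd\nu=\int\phi_n\dd\mu$ for all $n$. For a measure $\pi$ on $(\R^3)^M$, let $\nu_\pi$ be the average of its $M$ marginals. By symmetrization, the constraint in \eqref{eq:OT} may be replaced by $\nu_\pi=\mu$. The MCOT problem is
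\begin{equation}\label{eq:MCOT}
I_M^N=\inf\Big\{\int c\dd\pi:\ \pi\ge0,\ \nu_\pi\in\cA^N\Big\}\le I_M. \tag{MCOT}
\end{equation}
By Tchakaloff's theorem \cite{BT}, the infimum is unchanged if $\pi$ is required to have at most $N+2$ atoms. This is the \emph{particle problem} of \cite{ACE}.

\begin{remark}
In \cite{ACEL,ACE}, one further inequality constraint, satisfied by $\mu$, is imposed for compactness. It gives a value between $I_M^N$ and $I_M$, so our upper bounds on the error apply to that formulation too.
\end{remark}

We say that the family \emph{contains the Hartree potential} if $U\in\mathrm{span}(1,\phi_1,\dots,\phi_N)$. We measure its accuracy at frequency $L$ by
\[
\omega(L)=\sup_{\nu\in\cA^N}\ \sup_{|k|\le L}\Big|\int e^{-ik\cdot x}\dd(\nu-\mu)(x)\Big|.
\]
Our main example is the finite element space $V_{h,m,R}$. It consists of the continuous functions that vanish outside the ball $B(0,R)$ and are polynomials of degree at most $m$ in each variable on each cube of side $h$ centered at a point of $h\mathbb Z^3$.

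\medskip

We use two classes of probability densities.
\begin{enumerate}
\item[(A1)] $\mu=\mu_0\Ind\Omega$, where $\Omega$ is $\R^3$ or a bounded Lipschitz domain, and $\mu_0\ge0$ is Lipschitz on $\R^3$ with $\mu_0+|\nabla\mu_0|\le C(1+|x|)^{-7}$ almost everywhere.
\item[(A2)] $\mu^a$ is a Schwartz function for every $a>0$.
\end{enumerate}
Assumption (A2) implies (A1). It holds for finite mixtures of nondegenerate Gaussians, for densities proportional to $e^{-\sqrt{1+|x|^2}}$, and for the compactly supported bump proportional to $e^{-1/(1-|x|^2)}\Ind{|x|<1}$. Assumption (A1) also allows the uniform law on a ball, and exponentially decaying densities with cusps such as $e^{-|x|}/8\pi$.

\subsection{Error estimates that are uniform in the number of electrons}

\begin{theorem}\label{thm:main}
There is a universal exponent $p$ with the following property. Let $\mu$ satisfy {\rm(A2)} and let $\delta>0$. There is $C=C(\mu,\delta)$ such that, for every $L\ge1$ and every family of test functions that contains the Hartree potential and satisfies $\omega(L)\le L^{-p}$,
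\[
0\le I_M-I_M^N\le C\,L^{-2+\delta}\,M^{4/3}\qquad\text{for all }M\ge2 .
\]
\end{theorem}

\begin{corollary}\label{cor:families}
Let $\mu$ satisfy {\rm(A2)} and let $\delta>0$. The constants below depend only on $\mu$ and $\delta$.
\begin{enumerate}[(i)]
\item There is a degree $m$ such that, for every $\eps\in(0,1)$, one can choose $h$ and $R$ so that the family made of $U$ and a basis of $V_{h,m,R}$ satisfies
\[
N\le C\eps^{-3/2-\delta}\qquad\text{and}\qquad I_M-I_M^N\le\eps M^{4/3}\quad\text{for all }M\ge2 .
\]
In particular the particle problem has $O(M\eps^{-3/2-\delta})$ unknowns.
\item Let the family be made of $U$ and the monomials of degree at most $n$. For all $M\ge2$, the error is at most $Cn^{-2+\delta}M^{4/3}$ if $\mu$ has compact support, and at most $Cn^{-1+\delta}M^{4/3}$ if $\mu$ is a finite Gaussian mixture.
\end{enumerate}
\end{corollary}

Let us explain the idea. We must turn a plan that satisfies the moment constraints into a plan with marginal exactly $\mu$. Since the low frequencies of its marginal are correct, it should be enough to blur it at scale $1/L$. Moving the electrons independently would destroy their correlations as soon as $1/L\gg M^{-1/3}$. Translating them all by one random vector keeps the correlations, but replaces $\mu$ by a mollification of $\mu$, which changes the Hartree energy by an amount of order $M^2L^{-2}$. This is the difficulty met with the floating Wigner crystal in \cite{LL}, and resolved for constant densities in \cite{LLS2} by adding a layer of fluid.

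We move all the electrons by one random flow that \emph{preserves $\mu$}, with amplitude about $1/L$. The one-electron law is blurred as before and the Hartree energy does not change. The remaining part of the energy is of size $M^{4/3}$, and so are its derivatives along the flow. The first derivative averages to zero, which leaves an error of order $L^{-2}M^{4/3}$.

\medskip

Both the Hartree moment and the exponent are needed.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(i)]
\item Let $\mu$ be a bounded density and fix $\phi_1,\dots,\phi_N$. If $U$ does not agree $\mu$-almost everywhere with an element of $\mathrm{span}(1,\phi_1,\dots,\phi_N)$, then
\[
\liminf_{M\to\infty}M^{-2}(I_M-I_M^N)>0 .
\]
\item There is a compactly supported $\mu$ satisfying {\rm(A2)} such that, for every $m\ge1$, the family made of $U$ and a basis of $V_{h,m,R}$ satisfies $I_2-I_2^N\ge c_mh^2$ for all $R$ and all small $h$, with $c_m>0$. Consequently the factor $L^{-2+\delta}$ in Theorem~\ref{thm:main} cannot be replaced by $L^{-\gamma}$ with $\gamma>2$, whatever the value of $p$.
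\end{enumerate}
\end{proposition}

In (ii), a fixed radius $R$ suffices to cover the support, and then $h^2$ is of order $N^{-2/3}$.

\subsection{The Lieb functional}

For $\hbar>0$, a \emph{state} is a nonnegative trace class operator $\Gamma$ on $\bigwedge^ML^2(\R^3)$. We write $\pi_\Gamma$ for its position distribution, $\nu_\Gamma=\nu_{\pi_\Gamma}$, and
\[
\cT(\Gamma)=\Tr(-\Delta\Gamma),\qquad \cE(\Gamma)=\hbar^2\cT(\Gamma)+\int c\dd\pi_\Gamma .
\]
For $\hbar=0$, a state is a finite nonnegative measure $\Gamma=\pi_\Gamma$ on $(\R^3)^M$, and kinetic terms are omitted. The Lieb functional \cite{Lieb83} and its moment relaxation \cite{Gar,EN} are
\[
F_{M,\hbar}=\inf\{\cE(\Gamma):\nu_\Gamma=\mu\},\qquad F^N_{M,\hbar}=\inf\{\cE(\Gamma):\nu_\Gamma\in\cA^N\}.
\]
Thus $F_{M,0}=I_M$ and $F_{M,0}^N=I_M^N$.

\begin{theorem}\label{thm:quantum}
Let $\mu$ satisfy {\rm(A2)}, let $\delta>0$ and $q\ge1$, and set $p=8q+175$. There is $C=C(\mu,\delta,q)$ such that, for every $L\ge1$ and every family of test functions with $\omega(L)\le L^{-p}$,
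\[
0\le F_{M,\hbar}-F^N_{M,\hbar}\le C\,L^{-2+\delta}\big(M^{4/3}+\hbar^2M^{5/3}\big)
\qquad\text{for all }\hbar\ge0\text{ and }2\le M\le L^q .
\]
\end{theorem}

No dual potential is assumed to exist, and the family need not contain $U$. With the finite elements of Section~\ref{sec:end}, the factor $L^{-2+\delta}$ becomes $N^{-2/3+\delta}$. Since $q$ is arbitrary, any positive power of $M$ is a sufficient number of moments for the error to be $o(M^{4/3}+\hbar^2M^{5/3})$. We remove the restriction $M\le L^q$ only for $\hbar=0$, by means of the next result.

\subsection{A single moment and the jellium energy}

For a bounded density $\rho\ge0$ of mass $M$ and $X=(x_1,\dots,x_M)$, the \emph{jellium energy} of $X$ in the background $\rho$ is
\[
H(X;\rho)=c(X)-\sum_{i=1}^MU_\rho(x_i)+D(\rho).
\]
We write $H(X)=H(X;M\mu)$. For every finite nonnegative measure $\pi$ of mass $|\pi|$,
\begin{equation}\label{eq:split}
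\int c\dd\pi=\int H\dd\pi+M^2\int U\dd\nu_\pi-|\pi|\,M^2D(\mu).
\end{equation}
Hence, if the family contains the Hartree potential,
\begin{equation}\label{eq:sandwich}
M^2D(\mu)+\inf H\le I_M^N\le I_M .
\end{equation}

\begin{theorem}\label{thm:jellium}
Let $\mu$ satisfy {\rm(A1)}. There is $C=C(\mu)$ such that, for all $M\ge2$,
\begin{equation}\label{eq:jellium}
0\le I_M-M^2D(\mu)-\inf H\le CM^{4/3-1/81}.
\end{equation}
Moreover, if the family contains the Hartree potential and $\omega(L)\le L^{-3}$ for some $L\ge1$, then $I_M-I_M^N\le CL^{-2/55}M^{4/3}$ for all $M\ge2$.
\end{theorem}

We have not tried to optimize $p$, $1/81$ or $2/55$. Any positive power in \eqref{eq:jellium} would give the same rate in Theorem~\ref{thm:main}.

\section{The jellium energy along flows}\label{sec:flows}

The estimates of this section are of a known type. Lemma~\ref{lem:onsager} is Onsager's smearing argument, as in \cite{LN}. Lemma~\ref{lem:flow} is a form of the commutator estimates of Serfaty \cite{Ser} and of Rosenzweig and Serfaty \cite{RS}, from whom we also take the use of a mollifier with vanishing moments. We include short proofs of the versions that we need.

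From now on $r=M^{-1/3}$, and constants may depend on $\mu$ but never on $M$. A \emph{background} is a density $\rho$ of mass $M$ with $0\le\rho\le M\|\mu\|_\infty$. We fix a smooth radial probability density $b$ supported in the unit ball. For a kernel $\chi$ on $\R^d$ we write $\chi_t=t^{-d}\chi(\cdot/t)$. For a configuration $X$ of distinct points we set $f=\sum_i\delta_{x_i}-\rho$, so that
\[
H(X;\rho)=\frac12\iint_{x\ne y}g(x-y)\dd f(x)\dd f(y).
\]

\subsection{Lower bound}

\begin{lemma}\label{lem:onsager}
There are constants $c_0\in(0,1)$ and $C_0$ such that, for every background $\rho$,
\[
H^+(X;\rho):=H(X;\rho)+C_0M^{4/3}\ \ge\ D(b_r*f)+\frac12S(X)+M^{4/3},
\]
where $S(X)$ is the sum of $g(x_i-x_j)$ over the pairs $i<j$ with $|x_i-x_j|\le c_0r$.
\end{lemma}

\begin{proof}
Let $\tilde g=g*b_r*b_r$ and $w=g-\tilde g$. By Newton's theorem, $0\le w\le g\Ind{B(0,2r)}$. Since $\tilde g\le C/r$, we have $w\ge g/2$ on a ball of radius $c_0r$. Now
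\[
H(X;\rho)=D(b_r*f)-\frac M2\tilde g(0)+\sum_{i<j}w(x_i-x_j)-\sum_i(w*\rho)(x_i)+\frac12\int(w*\rho)\rho .
\]
The two negative terms are $O(M/r)$ and $O(M^2r^2)$, that is, $O(M^{4/3})$.
\end{proof}

In particular $M^2D(\mu)-C_0M^{4/3}\le I_M\le M^2D(\mu)$, the upper bound coming from $\mu^{\otimes M}$.

\subsection{First and second variations}

\begin{lemma}\label{lem:flow}
Let $\xi$ be a smooth vector field with bounded derivatives and $\|\xi\|_{C^4}\le1$, and let $\Psi_t$ be its flow. Assume that $\Psi_t\#\rho$ is a background for all $t$. Then $e(t)=H^+(\Psi_t(x_1),\dots,\Psi_t(x_M);\Psi_t\#\rho)$ satisfies
\[
e(1)\le(1+C\|\xi\|_{C^4})\,e(0),\qquad \frac{e(1)+e(-1)}2\le(1+C\|\xi\|_{C^4}^2)\,e(0).
\]
\end{lemma}

\begin{proof}
It suffices to show that $|e^{(j)}(0)|\le C\|\xi\|_{C^4}^j\,e(0)$ for $j=1,2$. Indeed, the group property then gives the same bounds at every time, and we conclude by Gronwall's lemma and Taylor's formula. By homogeneity we take $\|\xi\|_{C^4}=1$. We have $e^{(j)}(0)=\frac12\iint_{x\neq y}G_j\dd f\dd f$, where, with $\xi'=(\xi\cdot\nabla)\xi$,
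\begin{align*}
G_1(x,y)&=(\xi(x)-\xi(y))\cdot\nabla g(x-y),\\
G_2(x,y)&=(\xi(x)-\xi(y))^{\otimes2}:\nabla^2g(x-y)+(\xi'(x)-\xi'(y))\cdot\nabla g(x-y).
\end{align*}
Let $G$ be either kernel. By Leibniz's rule,
\begin{equation}\label{eq:kernel}
|G|\le C|x-y|^{-1},\qquad|\nabla^3G|\le C(|x-y|^{-4}+1).
\end{equation}

We first consider a function $\varphi\in L^1\cap L^\infty$ in place of $f$. We change variables in the formula $D(\Psi_t\#\varphi)=\sup_u\{\int u\dd(\Psi_t\#\varphi)-\frac1{8\pi}\int|\nabla u|^2\}$ and obtain
\[
D(\Psi_t\#\varphi)=2\pi\big\langle\varphi,(-\Div A_t\nabla)^{-1}\varphi\big\rangle,\qquad A_t=\det(\nabla\Psi_t)\,(\nabla\Psi_t)^{-1}(\nabla\Psi_t)^{-T},
\]
where $\nabla\Psi_t$ is the Jacobian matrix. The map $t\mapsto A_t$ is $C^2$ with values in $L^\infty$, $A_0=\mathrm{Id}$, and its first two derivatives at $0$ are bounded by a universal constant. Hence the first two derivatives at $0$ of $(-\Div A_t\nabla)^{-1}$ are bounded from $\dot H^{-1}$ to $\dot H^1$ by a universal constant. This means that
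\begin{equation}\label{eq:form}
\Big|\iint G(x,y)\varphi(x)\varphi(y)\dd x\dd y\Big|\le CD(\varphi).
\end{equation}

Let $\chi=2b-b*b$. It has integral $1$, and its moments of order one and two vanish. Put $\tilde G=G*(\chi_r\otimes\chi_r)$. By \eqref{eq:form} and $|\hat\chi|\le3|\hat b|$,
\[
\Big|\iint\tilde G\dd f\dd f\Big|\le CD(\chi_r*f)\le CD(b_r*f).
\]
Since $|\tilde G|\le C/r$, the diagonal contributes $O(M^{4/3})$ to this integral. Using \eqref{eq:kernel}, and Taylor's formula when $|x-y|\ge8r$, we also find
\[
|G-\tilde G|\le C\Big(\frac{\Ind{|x-y|\le c_0r}}{|x-y|}+\frac1r\Big(1+\frac{|x-y|}r\Big)^{-4}+r^3\Big).
\]
We integrate this against $|f|\otimes|f|$ off the diagonal. The first term gives at most $C(S(X)+M^{4/3})$, and the third at most $CM$. For the second, partition $\R^3$ into cubes $\Lambda$ of diameter $c_0r$, and let $n_\Lambda$ be the number of points of $X$ in $\Lambda$. Since $(1+|z|)^{-4}$ is summable over $\mathbb Z^3$, this term gives at most
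\[
\frac Cr\sum_\Lambda\big(n_\Lambda+\rho(\Lambda)\big)^2\le\frac Cr\Big(M+\sum_\Lambda n_\Lambda(n_\Lambda-1)\Big)\le C\big(M^{4/3}+S(X)\big).
\]
By Lemma~\ref{lem:onsager}, all these contributions are at most $Ce(0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quantum}}\label{sec:quantum}

Starting from a state that satisfies the moment constraints, we remove the configurations that have an electron where $\mu$ is very small, apply a random flow, and add a state of small mass to reach the marginal $\mu$ exactly.

\subsection{A trial state}

We use Lieb's variational principle \cite{Lieb81}. It states that if $0\le\gamma\le1$ is an operator on $L^2(\R^3)$ of trace $M$, then some fermionic $M$-particle state of trace one has one-body density matrix $\gamma$ and Coulomb energy at most the Hartree--Fock interaction energy of $\gamma$. The latter is at most $D(\rho)$, where $\rho$ is the density of $\gamma$.

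\begin{lemma}\label{lem:trial}
Let $0\le\sigma\le\mu$ have mass $\eps>0$, with $\sqrt\sigma\in H^1$. There is a state $\Gamma_\sigma$ with $\nu_{\Gamma_\sigma}=\sigma$ and
\[
\cE(\Gamma_\sigma)\le\frac{M^2D(\sigma)}\eps+\hbar^2\Big(M\int|\nabla\sqrt\sigma|^2+CM^{5/3}\eps^{1/3}\Big).
\]
Moreover $D(\sigma)\le C\eps^{5/3}$.
\end{lemma}

\begin{proof}
For $\hbar=0$, take $\eps(\sigma/\eps)^{\otimes M}$. For $\hbar>0$, let $\rho=M\sigma/\eps$ and $\bar\rho=M\|\mu\|_\infty/\eps$. Let $\Pi$ be the projection onto the frequencies $|k|\le(6\pi^2\bar\rho)^{1/3}$, whose kernel equals $\bar\rho$ on the diagonal. Then $\gamma=\sqrt{\rho/\bar\rho}\,\Pi\sqrt{\rho/\bar\rho}$ satisfies $0\le\gamma\le1$, has density $\rho$, and $\Tr(-\Delta\gamma)=\int|\nabla\sqrt\rho|^2+CM\bar\rho^{2/3}$. We apply Lieb's principle and multiply the state by $\eps$. The last claim follows from $\|U_\sigma\|_\infty\le C\|\sigma\|_1^{2/3}\|\sigma\|_\infty^{1/3}$.
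\end{proof}

Taking $\sigma=\mu$ gives
\begin{equation}\label{eq:apriori}
F_{M,\hbar}\le M^2D(\mu)+C\hbar^2M^{5/3}.
\end{equation}

\subsection{A random flow that preserves $\mu$}

We may assume that $\delta<1/2$. We may also assume that $L$ exceeds a constant depending on $\mu,\delta,q$, since otherwise $M$ is bounded and \eqref{eq:apriori} suffices. Set
\[
s=L^{-1+\delta},\qquad\tau=L^{-4q-84},\qquad\text{so that}\qquad M^2\tau^{1/2}\le L^{-42}.
\]
We write $A\prec B$ if, for every $\kappa>0$, $A\le C_\kappa L^\kappa B$. Here $C_\kappa$ may depend on $\mu,\delta,q$ and on the order of the derivatives involved, and on nothing else.

Writing $\log\mu=a^{-1}\log\mu^a$, we get from (A2) that $|\nabla^j\log\mu|\le C_{j,a}\mu^{-ja}$ on $\{\mu>0\}$, for all $j\ge1$ and $a>0$. Since also $\int\mu^a<\infty$,
\begin{equation}\label{eq:mu}
\sup_{\{\mu\ge\tau\}}|\nabla^j\log\mu|\prec1,\qquad|\{\mu\ge\tau\}|\prec1,\qquad\int_{\{\mu\le8\tau\}}\big(\mu+|\nabla\sqrt\mu|^2\big)\le C\tau^{1/2}.
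\end{equation}
The last bound uses $|\nabla\sqrt\mu|^2=4\mu^{1/2}|\nabla\mu^{1/4}|^2$. Fix a smooth function $\Theta:\R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The cutoffs $\zeta=\Theta(\mu/\tau)$ and $\theta=\Theta(\mu/4\tau)$ have compact support, and all their derivatives are $\prec1$.

For $z\in\R^6$, with the indices of $x$ and of the basis vectors taken modulo $3$, define
\[
a_z(x)=\sum_{l=1}^3(z_l\sin x_{l+1}+z_{l+3}\cos x_{l+1})\,e_{l+2},
\]
\[
\xi_z=\mu^{-1}\curl(\mu\zeta a_z)=\zeta\curl a_z+(\nabla\zeta+\zeta\nabla\log\mu)\times a_z .
\]
The field $\xi_z$ is linear in $z$, is supported in $\{\mu\ge\tau\}$, and satisfies $\Div(\mu\xi_z)=0$ and $\|\xi_z\|_{C^j}\prec|z|$. Its time-one map $\Psi^z$ therefore preserves $\mu$ and the set $\{\mu\ge\tau\}$. By the variational equations, every derivative of positive order of $(x,z)\mapsto\Psi^z(x)$ is $\prec1$ for $|z|\le2s$.

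From now on $z$ is random with density $\chi_s$, where $\chi$ is a fixed smooth radial probability density supported in the unit ball of $\R^6$.

\begin{lemma}\label{lem:density}
For $x\in W:=\{\mu>2\tau\}$, the law of $\Psi^z(x)$ has a density $Q(x,\cdot)$. The function $Q$ is smooth on $W\times\R^3$, and $|\nabla^jQ|\prec s^{-3-j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Given $x$, use the orthonormal coordinates $(u,v)\in\R^3\times\R^3$ defined by
\[
(z_l,z_{l+3})=u_l(\cos x_{l+1},-\sin x_{l+1})+v_l(\sin x_{l+1},\cos x_{l+1}).
\]
Then $(u,v)$ has density $\chi_s$, $\curl a_z(x)=u$, and $a_z(x)=\sum_lv_le_{l+2}$. Put $Y(x,u,v)=\Psi^z(x)$. Since $\zeta=1$ on $W$, we have $\partial_uY(x,0,0)=\mathrm{Id}$ there. Thus $|\partial_uY-\mathrm{Id}|\prec s$ for $|(u,v)|<2s$, and this is at most $1/2$ for large $L$. For fixed $x$ and $v$, the map $u\mapsto Y$ is then a diffeomorphism from a ball onto its image. Its inverse $u(x,y,v)$ has all derivatives of positive order $\prec1$. Hence
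\[
Q(x,y)=\int_{|v|\le s}\chi_s\big(u(x,y,v),v\big)\,|\det\partial_yu(x,y,v)|\dd v,
\]
where the integrand extends smoothly by zero. Its derivatives of order $j$ are $\prec s^{-6-j}$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:moments}
For large $L$ and every $\nu\in\cA^N$, we have $|\int\psi\dd(\nu-\mu)|\le\tau^2$ when $\psi$ is $U$, $\theta^2$, or $\theta^2Q(\cdot,y)$ with $y\in\R^3$.
\end{lemma}

\begin{proof}
By Fourier inversion,
\[
\Big|\int\psi\dd(\nu-\mu)\Big|\le\omega(L)\int_{|k|\le L}|\hat\psi|+2\int_{|k|>L}|\hat\psi| .
\]
For $\psi=U$ we have $\hat\psi=4\pi\hat\mu/|k|^2$ with $\hat\mu$ rapidly decreasing, so the right-hand side is $O(L^{-p})$. In the other cases, \eqref{eq:mu} and Lemma~\ref{lem:density} give $|\hat\psi(k)|\prec s^{-3}(s|k|)^{-j}$ for every $j\ge0$. For $j\ge4$ the right-hand side is then $\prec L^{6-p}+L^{6-\delta j}$. We take $j\ge p/\delta$ and note that $L^{6-p}=\tau^2/L$.
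\end{proof}

\subsection{Construction of a state with the exact marginal}

Let $\Gamma$ be a state with $\nu:=\nu_\Gamma\in\cA^N$, and put $\pi=\pi_\Gamma$ and $E_*=M^{4/3}+\hbar^2M^{5/3}$. We show that
\begin{equation}\label{eq:goal}
F_{M,\hbar}-\cE(\Gamma)\prec s^2E_* .
\end{equation}
Since $s^2=L^{-2+2\delta}$ and $\delta$ is arbitrary, this proves the theorem. We may assume that $\cE(\Gamma)\le F_{M,\hbar}$. Then \eqref{eq:split}, \eqref{eq:apriori} and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:budget}
\hbar^2\cT(\Gamma)+\int H^+\dd\pi\le CE_*,
\end{equation}
where $H^+=H+C_0M^{4/3}\ge0$. We shall twice use Glaeser's inequality $|\nabla\psi|^2\le2\|\nabla^2\psi\|_\infty\psi$, valid for nonnegative $C^2$ functions on $\R^3$.

\paragraph{Step 1: cutoff.} Let $\Xi(X)=\prod_i\theta(x_i)$ and $\Gamma_0=\Xi\Gamma\Xi$. Its position distribution is $\pi_0=\Xi^2\pi$, and $\nu_0:=\nu_{\Gamma_0}\le\theta^2\nu$. By Lemma~\ref{lem:moments} and \eqref{eq:mu}, $\int(1-\theta^2)\dd\nu\le C\tau^{1/2}$. Hence $\pi_0$ has mass $1-\eps_0$ with $0\le\eps_0\le CM\tau^{1/2}$. The Coulomb energy does not increase. Glaeser's inequality gives $|\nabla\theta|^2\prec1-\theta^2$, so that
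\begin{equation}\label{eq:cut}
\cT(\Gamma_0)\le(1+L^{-2})\cT(\Gamma)+2L^2M\int|\nabla\theta|^2\dd\nu\le(1+L^{-2})\cT(\Gamma)+CL^{-2}M .
\end{equation}
Thus $\cE(\Gamma_0)\le\cE(\Gamma)+CL^{-2}E_*$.

\paragraph{Step 2: random flow.} Let $\Gamma_1$ be the average over $z$ of the image of $\Gamma_0$ under $\Psi^z$, applied to all the electrons. For $\hbar>0$ the image is defined by the unitary map
\[
(\mathcal W_z\psi)(\Psi^zx_1,\dots,\Psi^zx_M)=\psi(x_1,\dots,x_M)\prod_iJ_z(x_i)^{-1/2},\qquad J_z=\det\nabla\Psi^z,
\]
which preserves antisymmetry. We have
\[
\int|\nabla\mathcal W_z\psi|^2=\sum_i\int\Big|\nabla\Psi^z(x_i)^{-T}\Big(\nabla_i\psi-\frac12\psi\,\nabla\log J_z(x_i)\Big)\Big|^2 .
\]
Each integrand is a quadratic form in $(\nabla_i\psi,\psi)$ whose coefficients have second derivatives in $z$ that are $\prec1$. Since $\E z=0$, Taylor's formula gives $\cT(\Gamma_1)-\cT(\Gamma_0)\prec s^2(\cT(\Gamma_0)+M)$.

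Let $\pi_1=\pi_{\Gamma_1}$ and $\nu_1=\nu_{\Gamma_1}$. The flow of $\xi_z$ preserves the background $M\mu$, and $z$ has the same law as $-z$. The second inequality of Lemma~\ref{lem:flow} therefore gives
\[
\int H\dd\pi_1-\int H\dd\pi_0\prec s^2\int H^+\dd\pi_0\le s^2\int H^+\dd\pi .
\]
The measure $\nu_1$ has a smooth density, which vanishes outside $\{\mu\ge\tau\}$. By Lemma~\ref{lem:moments} and the invariance of $\mu$,
\[
\nu_1(y)=\int Q(x,y)\dd\nu_0(x)\le\int\theta^2Q(\cdot,y)\dd\nu\le\int\theta^2Q(\cdot,y)\dd\mu+\tau^2\le\mu(y)+\tau^2 .
\]
Consequently
\begin{equation}\label{eq:dominate}
\nu_1\le(1+\tau)\mu\quad\text{on }\R^3 .
\end{equation}
Since $U$ is bounded and nonnegative, $\int U\dd\nu_1\le\int U\dd\mu+C\tau$ and $\int U\dd\nu_0\ge\int U\dd\mu-\tau^2-C\eps_0$. Hence $M^2\int U\dd(\nu_1-\nu_0)\le CM^3\tau^{1/2}\le CL^{-42}M$. By \eqref{eq:split}, \eqref{eq:budget} and \eqref{eq:cut}, we conclude that
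\[
\cE(\Gamma_1)-\cE(\Gamma_0)\prec s^2E_* .
\]

\paragraph{Step 3: completion.} By \eqref{eq:dominate}, $\sigma=\mu-\nu_1/(1+\tau)$ satisfies $0\le\sigma\le\mu$. Its mass is $\eps=(\tau+\eps_0)/(1+\tau)$, so $0<M\eps\le CL^{-42}$. Lemma~\ref{lem:density} gives $\|\nabla^3\sigma\|_\infty\prec L^6$. Comparing $\sigma$ with $b_t*\sigma$ for $t=L^{-8}$, we get
\[
\|\nabla^2\sigma\|_\infty\le Ct^{-5}\eps+Ct\|\nabla^3\sigma\|_\infty\prec L^{-2}.
\]
By Glaeser's inequality, $\sqrt\sigma$ is Lipschitz and $|\nabla\sqrt\sigma|^2\prec L^{-2}$. Since $\sigma=\mu$ on $\{\mu<\tau\}$, \eqref{eq:mu} gives $\int|\nabla\sqrt\sigma|^2\prec L^{-2}$. Lemma~\ref{lem:trial} then yields $\cE(\Gamma_\sigma)\prec L^{-2}E_*$.

The state $\Gamma_1/(1+\tau)+\Gamma_\sigma$ has marginal exactly $\mu$, and energy at most $\cE(\Gamma_1)+\cE(\Gamma_\sigma)$. This proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:jellium}}\label{sec:jellium}

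When $M$ is very large, the tails of $\mu$ contain many electrons and the cutoff of Section~\ref{sec:quantum} cannot be used. By \eqref{eq:sandwich}, however, we may work with a minimizer of $H$, whose potential can be bounded pointwise. In this section $\mu$ satisfies (A1) and $\rho=M\mu$. Note that $\mu$ is bounded and of bounded variation.

\subsection{The dual charge}

We use the following result of Lelotte \cite[Theorem 1]{Lel}.

\begin{theorem}\label{thm:lelotte}
There is a nonnegative measure $\rho_*$ of mass at most $M-1$ whose potential $v=U_{\rho_*}$ solves the Kantorovich dual of \eqref{eq:OT}, that is,
\begin{equation}\label{eq:dual}
c(X)-\sum_iv(x_i)\ge I_M-M\int v\dd\mu>-\infty\qquad\text{for all }X .
\end{equation}
\end{theorem}

Sending $x_2,\dots,x_M$ to infinity shows that $v$ is bounded. With $u=v-U_\rho$, inequality \eqref{eq:dual} becomes
\begin{equation}\label{eq:dualH}
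H(X)\ge I_M-M^2D(\mu)+\sum_iu(x_i)-\int u\dd\rho .
\end{equation}
For $t\in(0,1)$, let $\Omega_t=\{x:\mu_0(x)\ge t,\ \mathrm{dist}(x,\Omega^c)\ge t\}$.

\begin{lemma}\label{lem:screen}
For $t\in(0,1)$ and every $V\in C^1(\R^3)$ such that $V$, $\nabla V$ and $\Delta V$ are bounded,
\[
\Big|\int V\dd(\rho_*-\rho)\Big|\le CM^{1/3}\Big(\frac{\|\Delta V\|_{L^\infty(\Omega_t)}}t+\frac{\|\nabla V\|_\infty}{t^2}+\frac{\|V\|_\infty}{t^3}\Big)+CM\sqrt t\,\|V\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $x_1=x$ in \eqref{eq:dual} and integrate the other variables against a symmetric optimal plan. This gives $v(x)\le(M-1)U(x)+\int v\dd\mu-2I_M/M$. Hence $w=\int v\dd\mu-2I_M/M-u$ is nonnegative, and
\[
\int w\dd\mu=\frac2M\big(M^2D(\mu)-I_M\big)\le2C_0M^{1/3}.
\]
If $\psi$ is continuous, has support in the compact set $\Omega_t$ and has bounded Laplacian, it follows that
\begin{equation}\label{eq:test}
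\Big|\int\psi\dd(\rho_*-\rho)\Big|=\frac1{4\pi}\Big|\int w\Delta\psi\Big|\le CM^{1/3}t^{-1}\|\Delta\psi\|_\infty .
\end{equation}
Mollifying $\Ind{\Omega_{2t}}$ at a small multiple of the scale $t$ gives a smooth function $0\le\theta\le1$, supported in $\Omega_t$ and equal to $1$ on $\Omega_{3t}$, with $|\nabla^j\theta|\le Ct^{-j}$. Since $\int\sqrt{\mu_0}<\infty$ and $\partial\Omega$ is Lipschitz or empty, $\int(1-\theta)\dd\mu\le C\sqrt t$. As $\rho_*$ has mass at most $M$, \eqref{eq:test} gives
\[
\int(1-\theta)\dd\rho_*\le\int(1-\theta)\dd\rho+\int\theta\dd(\rho-\rho_*)\le CM\sqrt t+CM^{1/3}t^{-3}.
\]
This controls the contribution of $(1-\theta)V$. For that of $\theta V$ we use \eqref{eq:test} again.
\end{proof}

\subsection{Jellium ground states}

The separation argument in the next lemma is an unpublished one of Lieb, see \cite[Theorem 4.5]{Rou}. For related bounds on the potential and uses of the maximum principle, see \cite{Lew,Tho}.

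\begin{lemma}\label{lem:ground}
The function $H$ has a minimizer $X$, and $H(X)\le0$. Its points are at mutual distance at least $r/C$. The potential $\Phi=\sum_ig(\cdot-x_i)-U_\rho$ satisfies $\int_{B(y,s)}|\Phi|\le Cs^3/r$ for all $y\in\R^3$ and $s\ge r$.
\end{lemma}

\begin{proof}
For $0\le n\le M$, let $H_n$ be the infimum of the energy of $n$ points in the background $\rho$. Suppose that $H_0>\dots>H_{n-1}$ and that $H_{n-1}$ is attained. The total potential of a minimizer has negative mean on large spheres, because $n-1<M$. Adding a point where it is negative shows that $H_n<H_{n-1}$. Since $U_\rho$ is continuous and vanishes at infinity, no point of a minimizing sequence for $H_n$ can then escape, and $H_n$ is attained. By induction $H$ has a minimizer $X$, and $H(X)\le\int H\dd\mu^{\otimes M}=-MD(\mu)$.

Each $x_i$ minimizes $\Phi_i=\Phi-g(\cdot-x_i)$ over $\R^3$. Define $r_0$, a constant multiple of $r$, by $\frac{4\pi}3r_0^3M\|\mu\|_\infty=1$. Suppose that $x_i\in B=B(x_j,r_0)$ with $j\neq i$. The potential $w$ of $\delta_{x_j}-M\|\mu\|_\infty\Ind B$ is positive in $B$ and zero on $\partial B$, and $\Phi_i-w$ is superharmonic in $B$. Thus $\Phi_i(x_i)>(\Phi_i-w)(x_i)\ge\min_{\partial B}\Phi_i$, which is impossible. So the points are $r_0$-separated.

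On $B(x_i,r_0)$, the function $\Phi_i-\Phi_i(x_i)$ is nonnegative, vanishes at the center, and has Laplacian $4\pi\rho=O(r^{-3})$. By Harnack's inequality it is at most $C/r$ on $B_i=\overline B(x_i,r_0/3)$. Since $\Phi_i(x_i)=\inf\Phi_i\le\inf\Phi$,
\begin{equation}\label{eq:onballs}
\Phi\le\inf\Phi+C/r+g(\cdot-x_i)\qquad\text{on }B_i .
\end{equation}
On the connected open set $O=\R^3\setminus\bigcup_iB_i$, the function $\Phi$ is subharmonic, and it tends to $0$ at infinity. Let $\beta=\max_{\partial O}\Phi$. If $\beta<0$, then $\Phi\le0$ on $O$. But the mean of $\Phi$ on a large sphere of radius $R$ centered at $0$ is $M/R-\int\rho(y)/\max(R,|y|)\dd y\ge0$. The strong maximum principle would give $\Phi=0$ on $O$, contradicting $\beta<0$. Hence $\beta\ge0$ and $\Phi\le\beta$ on $O$.

By \eqref{eq:onballs}, $0\le\beta\le\inf\Phi+C/r$. Since $\inf\Phi\le0$, both $\beta$ and $-\inf\Phi$ are at most $C/r$. Therefore $|\Phi|\le C/r+\sum_i\Ind{B_i}g(\cdot-x_i)$. A ball of radius $s\ge r$ meets at most $C(s/r)^3$ of the $B_i$, and the claim follows.
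\end{proof}

\subsection{Random shears}

The first inequality in \eqref{eq:jellium} follows from \eqref{eq:split}. For the second we may assume that $M$ is large, by Lemma~\ref{lem:onsager}. Let $X$ be given by Lemma~\ref{lem:ground}, and set
\[
P=M^{1/54},\qquad s=Pr=P^{-17},\qquad\lambda=P^4 .
\]
Let $(\alpha_l,\beta_l)$, $l=1,2,3$, be independent, with a fixed smooth radial density supported in the disk of radius $1/2$. Consider the divergence-free fields
\[
\xi_l(x)=s\big(\alpha_l\cos\lambda x_{l+1}+\beta_l\sin\lambda x_{l+1}\big)e_l,\qquad\|\xi_l\|_{C^4}\le Cs\lambda^4=C/P .
\]
Their time-one maps are the shears $\mathrm{Id}+\xi_l$. Let $\Psi$ be the composition of the three shears, and $\Psi X=(\Psi x_1,\dots,\Psi x_M)$. By rotation invariance, each shear displaces any given point by an amount that has the law of $s\alpha_1$. Hence, for every $x$, $\Psi(x)-x$ has density $\chi_s$, where $\chi$ is the product of three copies of the density of $\alpha_1$. This $\chi$ is smooth and supported in the unit ball.

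\paragraph{Step 1: the energy hardly increases.} Let $\rho'=\Psi\#\rho$. The flows preserve volume, so they map backgrounds to backgrounds. Three applications of Lemma~\ref{lem:flow} give
\begin{equation}\label{eq:shear}
H(\Psi X;\rho')\le H(X)+CM^{4/3}/P .
\end{equation}
We must now replace $\rho'$ by $\rho$. Let $(\rho_t)_{0\le t\le3}$ be the path from $\rho$ to $\rho'$ along the three flows. These flows are uniformly bi-Lipschitz, so $\|\rho_t\|_\infty+\|\rho_t\|_{BV}\le CM$. In particular $\|\rho_t(\cdot+y)-\rho_t\|_2^2\le CM^2|y|$. Averaging over $|y|\le1/\lambda$ gives
\[
\int\min(1,|k|^2/\lambda^2)\,|\hat\rho_t(k)|^2\dd k\le CM^2/\lambda .
\]
Along the $l$-th flow, $\partial_t\rho_t=-\xi_l\cdot\nabla\rho_t$. This measure has total variation at most $CMs$, and
\[
D(\partial_t\rho_t)\le Cs^2\sum_\pm\int\frac{k_l^2}{|k\pm\lambda e_{l+1}|^2}\,|\hat\rho_t(k)|^2\dd k\le\frac{CM^2s^2}\lambda=\frac{CM^{4/3}}{P^2},
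\]
because the multiplier is at most $\min(1,4|k|^2/\lambda^2)$. Integrating in $t$, we obtain
\[
D(\rho'-\rho)\le CM^{4/3}P^{-2},\qquad\|\rho'-\rho\|_2^2\le CM\|\rho'-\rho\|_1\le CM^2s .
\]
With $f'=\sum_i\delta_{\Psi x_i}-\rho'$, we have the identity
\[
H(\Psi X)-H(\Psi X;\rho')=D(\rho'-\rho)+\int(\rho'-\rho)\,U_{b_r*f'}+\int(\rho'-\rho)\,\big((g-b_r*g)*f'\big).
\]
By \eqref{eq:shear} and Lemma~\ref{lem:onsager}, $D(b_r*f')\le CM^{4/3}$. The second term is therefore at most $CM^{4/3}/P$, by the Cauchy--Schwarz inequality for $D$. Next, $0\le g-b_r*g\le g\Ind{B(0,r)}$ and the points $\Psi x_i$ are $r/C$-separated. Hence $\|(g-b_r*g)*f'\|_2\le C(Mr)^{1/2}+CMr^2\le CM^{1/3}$, and the third term is at most $CM^{4/3}\sqrt s$. Altogether,
\begin{equation}\label{eq:step1}
H(\Psi X)\le\inf H+CM^{4/3}/P .
\end{equation}

\paragraph{Step 2: the mean density is close to $\rho$.} The mean of $\sum_i\delta_{\Psi x_i}$ is $\chi_s*\sum_i\delta_{x_i}$. Since $u$ is the potential of $\rho_*-\rho$, Fubini's theorem gives
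\[
\E\sum_iu(\Psi x_i)-\int u\dd\rho=\int(V_1+V_2)\dd(\rho_*-\rho),\qquad V_1=\chi_s*\Phi,\quad V_2=(\chi_s*g-g)*\rho .
\]
By Lemma~\ref{lem:ground}, $\|\nabla^jV_1\|_\infty\le Cr^{-1}s^{-j}$ for $j\le2$. Lemma~\ref{lem:screen} with $t=P^{-4/3}\ge s$ yields
\[
\Big|\int V_1\dd(\rho_*-\rho)\Big|\le CM^{4/3}\big(P^{-2}t^{-1}+\sqrt t\big)\le CM^{4/3}P^{-2/3}.
\]
The kernel $\chi$ is even with covariance proportional to the identity, and $g$ is harmonic away from $0$. By Taylor's formula, $\chi*g-g$ and its gradient are $O(|x|^{-5})$ at infinity, hence integrable on $\R^3$. By scaling, $\|V_2\|_\infty\le CMs^2$ and $\|\nabla V_2\|_\infty\le CMs$. Moreover $\Delta V_2=4\pi(\rho-\chi_s*\rho)$ is bounded, and it is $O(Ms)$ on $\Omega_t$ when $t\ge s$. Lemma~\ref{lem:screen} with $t=P^{-6}$ yields
\[
\Big|\int V_2\dd(\rho_*-\rho)\Big|\le CM^{4/3}\big(st^{-2}+P^2\sqrt t\big)\le CM^{4/3}/P .
\]
We apply \eqref{eq:dualH} to $\Psi X$, take expectations, and use \eqref{eq:step1}. This gives
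\[
I_M-M^2D(\mu)\le\inf H+CM^{4/3}P^{-2/3},
\]
which is \eqref{eq:jellium}.

\subsection{The uniform rate under (A1)}

Let $\vartheta$ be a radial Schwartz probability density whose Fourier transform is supported in the unit ball, and let $\tilde v=\vartheta_{1/L}*v$. By Newton's theorem, $g-\vartheta_{1/L}*g$ is nonnegative, with integral $CL^{-2}$. Hence $\tilde v\le v$ and $\int(v-\tilde v)\dd\mu\le CML^{-2}$. The Fourier transform of $\tilde v$ is bounded by $4\pi M|k|^{-2}\Ind{|k|\le L}$, so $|\int\tilde v\dd(\nu-\mu)|\le CML\,\omega(L)$ for $\nu\in\cA^N$. Integrating \eqref{eq:dual} against any plan admissible for \eqref{eq:MCOT}, we get
\begin{equation}\label{eq:crude}
I_M-I_M^N\le CM^2\big(L^{-2}+L\,\omega(L)\big).
\end{equation}
Under the hypotheses of the second part of the theorem, \eqref{eq:sandwich}, \eqref{eq:jellium} and \eqref{eq:crude} give
\[
I_M-I_M^N\le CM^{4/3}\min\big(M^{-1/81},M^{2/3}L^{-2}\big)\le CL^{-2/55}M^{4/3}.
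\]
This completes the proof.\qed

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:families} and Proposition~\ref{prop:sharp}}\label{sec:end}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $q=162$ and $p=8q+175$. If $M\le L^{162}$, we apply Theorem~\ref{thm:quantum} with $\hbar=0$. If $M>L^{162}$, then \eqref{eq:sandwich} and \eqref{eq:jellium} give $I_M-I_M^N\le CM^{4/3-1/81}\le CL^{-2}M^{4/3}$.\qed

\subsection{Proof of Corollary~\ref{cor:families}}

(i) Let $h\le1$, $R\ge9$ and $|k|\le L$. Let $\psi$ be the (complex) element of $V_{h,m,R}$ that equals $e^{-ik\cdot x}$ at the Lagrange nodes in $B(0,R-2)$ and $0$ at the other nodes. Let $\theta\in V_{h,1,R}$ equal $1$ at the vertices in $B(0,R-6)$ and $0$ at the other vertices. Then $0\le\theta\le1$, $\theta=1$ on $B(0,R-8)$, and $\theta=0$ outside $B(0,R-4)$. The usual interpolation estimate gives
\[
|e^{-ik\cdot x}-\psi|\le C_m\big((hL)^{m+1}+1-\theta\big)\qquad\text{on }\R^3 .
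\]
The integrals of $\psi$ and $\theta$ are the same for all $\nu\in\cA^N$. Hence
\begin{equation}\label{eq:FE}
\omega(L)\le C_m\big((hL)^{m+1}+\mu(\{|x|\ge R-8\})\big).
\end{equation}
For a small $\eta>0$, take $h=L^{-1-\eta}$, $R=8+L^\eta$ and $m>p/\eta$. Since $\mu$ decreases rapidly, $\omega(L)\le L^{-p}$ for large $L$. Moreover $N\le CL^{3+6\eta}$. By Theorem~\ref{thm:main} the error is at most $CL^{-2+\eta}M^{4/3}$. It remains to choose $\eta$ such that $(3+6\eta)/(2-\eta)\le3/2+\delta$, and $L$ a large multiple of $\eps^{-1/(2-\eta)}$.

(ii) We may assume that $n$ is even. We may also assume that it is large, since the error is always at most $C_0M^{4/3}$ by \eqref{eq:sandwich}. The remainder in the Taylor expansion of $e^{-ik\cdot x}$ to order $n-1$ is bounded by the polynomial $|k|^n|x|^n/n!$. Thus
\[
\omega(L)\le\frac{2L^n}{n!}\int|x|^n\dd\mu .
\]
The integral is at most $C^n$ if $\mu$ has compact support, and at most $(C\sqrt n)^n$ for a Gaussian mixture. Taking $L$ to be a small multiple of $n$, respectively of $\sqrt n$, gives $\omega(L)\le2^{-n}\le L^{-p}$, and Theorem~\ref{thm:main} applies.\qed

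\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) By the Hahn--Banach theorem in $L^1(\mu)$, there is a bounded function $\psi$ that is $\mu$-orthogonal to $1,\phi_1,\dots,\phi_N$ and satisfies $\int\psi U\dd\mu<0$. For small $t>0$, the measure $\nu=(1+t\psi)\mu$ belongs to $\cA^N$ and $D(\nu)<D(\mu)$. The plan $\nu^{\otimes M}$ gives $I_M^N\le M^2D(\nu)$, whereas $I_M\ge M^2D(\mu)-C_0M^{4/3}$.

\medskip

(ii) We choose $\mu$ so that the Kantorovich potential has a kink along a plane. Here $x=(x_1,x')\in\R\times\R^2$ denotes the coordinates of a point of $\R^3$. Let $\beta$ be the probability density proportional to $e^{-1/(1-100|x|^2)}$ on $A=B(0,1/10)$, and zero elsewhere. Let $\beta'$ be the average of its translates by $(\pm1,10,0)$, let $A'$ be the support of $\beta'$, and set $\mu=(\beta+\beta')/2$. Then (A2) holds.

\paragraph{The exact problem.} For a probability measure $\tilde\beta$ on $A$, let $\mathcal C(\tilde\beta)$ be the optimal cost of transport from $\tilde\beta$ to $\beta'$ for $g(x-y)$, which is smooth near $\overline A\times A'$. A symmetric optimal plan for $I_2$ gives the same mass $t$ to $A\times A$ and to $A'\times A'$. These two parts cost at least $5t$, and coupling their marginals across $A$ and $A'$ instead would cost at most $2t/9$. Hence $t=0$ and $I_2=\mathcal C(\beta)$.

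Let $\gamma$ be optimal for $\mathcal C(\beta)$. By Kantorovich duality and symmetry, there is a continuous function $w$ on $A'$, even in $y_1$, such that $\gamma$ is concentrated on the pairs $(x,y)$ that attain
\[
v(x)=\min_{y\in A'}\big(g(x-y)-w(y)\big).
\]
The function $v$ is Lipschitz and semiconcave near $\overline A$. Wherever $\partial_1v(x)$ exists, it equals $\partial_1g(x-y)$ for every minimizing $y$. If $x_1>0$, reflection shows that every minimizing $y$ has $y_1<0$. Thus $\partial_1v\le-c_1$ for $x_1>0$, and likewise $\partial_1v\ge c_1$ for $x_1<0$, for some $c_1>0$. By semiconcavity, the one-sided limits $\partial_1v(0\pm,x')$ exist.

\paragraph{A perturbation with the same moments.} Choose an even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$ and $\int t^j\psi(t)\dd t=0$ for $0\le j\le m+1$. Set
\[
\eta_h(x)=\psi''(x_1/h)\,a(x'),
\]
where $a\ge0$ is a fixed nonzero smooth function supported in $\{|x'|<1/20\}$, small enough that $|\eta_h|\le\beta/2$ for small $h$. The function $\eta_h$ is supported in one layer of cubes, and on each line parallel to $e_1$ it is orthogonal to the polynomials of degree at most $m+3$. It is therefore orthogonal to the constants and to $V_{h,m,R}$. Since $U$ is smooth, $\int U\eta_h=O(h^{m+5})$.

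There is $x^*\in A$ with $\partial_1^{m+1}U(x^*)\neq0$, since otherwise $\partial_1^{m+1}\beta$ would vanish on $A$. Let $t_h\in h\mathbb Z$ be nearest to $x_1^*$, and set
\[
\tilde\eta_h(x)=\kappa_h\,\tilde\psi^{(m+1)}\big((x_1-t_h)/h\big)\,\tilde a(x').
\]
Here $\tilde\psi$ and $\tilde a$ are fixed nonnegative nonzero bumps, supported in $(-\frac12,\frac12)$ and in a small neighborhood of $(x^*)'$ respectively. The function $\tilde\eta_h$ is also orthogonal to the constants and to $V_{h,m,R}$. Integration by parts shows that $|\int U\tilde\eta_h|\ge|\kappa_h|h^{m+2}/C$. We can therefore choose $\kappa_h=O(h^3)$ so that $\int U(\eta_h+\tilde\eta_h)=0$. For small $h$, the function $\beta+\eta_h+\tilde\eta_h$ is a probability density on $A$, and $\mu+(\eta_h+\tilde\eta_h)/2\in\cA^N$. As the cost is bounded and $\|\tilde\eta_h\|_1=O(h^4)$,
\[
I_2^N\le\mathcal C(\beta+\eta_h+\tilde\eta_h)\le\mathcal C(\beta+\eta_h)+O(h^4).
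\]

\paragraph{The gain.} On each line parallel to $e_1$, let $x\mapsto x+d(x)e_1$ be the increasing map that sends $\beta$ to $\beta+\eta_h$. Since $\psi'(0)=0$, it preserves both halves of the slab $|x_1|<h/2$, and it is the identity outside. Hence $|d|\le h/2$, and
\[
\int_{\pm x_1>0}d(x)\beta(x)\dd x_1=\int_{\pm x_1>0}x_1\eta_h(x)\dd x_1=\pm h^2a(x').
\]
We move the first variable of $\gamma$ by this map. By Taylor's formula, and then by dominated convergence in $x'$,
\begin{align*}
\mathcal C(\beta+\eta_h)&\le I_2+\int\partial_1v(x)\,d(x)\beta(x)\dd x+O(h^3)\\
&=I_2+h^2\int\big(\partial_1v(0+,x')-\partial_1v(0-,x')\big)a(x')\dd x'+o(h^2)\\
&\le I_2-2c_1h^2\int a+o(h^2).
\end{align*}
This proves the lower bound.

Finally, suppose that Theorem~\ref{thm:main} held with some $p$ and with a factor $L^{-\gamma}$, $\gamma>2$. Take $R=20$, $h=L^{-1-\eta}$ with $2<2(1+\eta)<\gamma$, and $m>p/\eta$. By \eqref{eq:FE}, $\omega(L)\le L^{-p}$ for large $L$. We would get $I_2-I_2^N=o(h^2)$, a contradiction.\qed

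\end{document}
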